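\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\reg}{\mathsf{R}}
\newcommand{\mas}{\mathsf{m}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\Nout}{N_{\mathrm{out}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\poly}{\mathrm{poly}}

\title{Stochastic contextual bandits with general graph feedback:\\ from MAS number to a PSPACE-complete game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic contextual bandits with an arbitrary feedback graph $G$ on the context-action pairs. Tight regret bounds under graph feedback have so far been expressed through parameters such as the independence number and the maximum acyclic subgraph (MAS) number. We show that in general the right quantity is the value of a sequential game. When each context has sufficiently many cross-learned copies, the minimax regret for every graph and every horizon $T$ is
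\[
\widetilde\Theta\Big(\min\Big\{T,\ \min_{b\ge0}\big(\sqrt{\g_b(G)T}+b^{1/3}T^{2/3}\big)\Big\}\Big),
\]
where $\g_b(G)$ is the length of a marking game in which the learner has $b$ probes. We then show that the game is unavoidable. With or without copies, approximating the minimax regret on $n$ vertices within a factor $\exp((\log n)^{1/2-\eta})$ is PSPACE-hard under quasi-polynomial-time reductions. Barring a complexity-theoretic collapse, no graph parameter defined by a fixed number of maxima and minima characterizes the regret up to logarithmic factors. Finally, we give two polynomial separations. The minimax regret can drop from $\Omega(T)$ to $T^{2/3+\eta}$ when the context sequence is announced. If one-way functions exist, every polynomial-time learner has regret $\Omega(T)$ on some graphs whose minimax regret is at most $T^{2/3+\eta}$.
\end{abstract}

\section{Introduction}

A feedback graph records which rewards become visible when an action is played \cite{MS11}. The central question about this model is which property of the graph determines the regret. For multi-armed bandits, the answer at long horizons is the independence number or a domination number \cite{ACDK15}. For graphs with self-loops, a combination of domination numbers covers every horizon \cite{KC23}. These parameters are hard to compute, but each has a short combinatorial definition, and polynomial-time algorithms attain the resulting rates up to logarithms.

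With contexts, the general model is a graph $G$ on context-action pairs. Dann et al.\ \cite{DMM20} proved the upper bound $\widetilde O(\sqrt{\mas(G)T})$, where $\mas(G)$ is the MAS number. Wen, Han and Zhou \cite{WHZ24} considered \emph{complete cross-learning}, in which an action gives the same observations in every context. They showed that the MAS number is then tight, provided that there are many contexts and the horizon is long. They left short horizons open. They also noted that their algorithms play sequential games on the graph, whereas the adversary in their lower bound discloses its moves in advance, and they asked for a lower bound that is itself sequential.

We prove such a lower bound, and a matching upper bound, for all graphs and all horizons in the regime of many contexts. We then ask whether the resulting game can be reduced to a parameter like the MAS number. Under a standard type of complexity assumption it cannot. The difficulty comes from a feature that complete cross-learning lacks: a context may offer a choice of observations that is no longer available when the learner finds out which one it needed.

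\subsection{Notations}

We write $[N]=\{1,\dots,N\}$, and $\log$ is the natural logarithm. Throughout, $G$ is a directed graph on $V=[M]\times[K]$, where $K\ge2$ and $n=MK$. The vertex $(c,a)$ represents action $a$ in context $c$. Self-loops may be absent. The set of out-neighbors of $A\subseteq V$ is $\Nout(A)$. The MAS number $\mas(G)$ is the largest size of a set that induces no directed cycle other than self-loops. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(nT)$.

The graph $G^{[r]}$ is obtained by making $r$ copies of every context. Its contexts are the pairs $(c,i)\in[M]\times[r]$, and $((c,i),a)\to((c',i'),a')$ if and only if $(c,a)\to(c',a')$ in $G$. Different copies have unrelated mean rewards. Thus $G^{[1]}=G$, and for $M=1$ the graph $G^{[r]}$ is the model of \cite{WHZ24} with $r$ contexts.

\subsection{Our results}

An oblivious adversary fixes contexts $c_1,\dots,c_T$ and a distribution on $[0,1]^V$ with mean $\mu$. In round $t$ the learner sees $c_t$ and plays an action $a_t$. A fresh reward vector is drawn, and the learner observes its coordinates in $\Nout(\{(c_t,a_t)\})$. The learner knows $G$ and $T$. The minimax regret is
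\[
\reg_T^\star(G)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \E\sum_{t=1}^T\Big(\max_a\mu_{c_t,a}-\mu_{c_t,a_t}\Big).
\]
We compare it with a game that involves no rewards and no randomness.

\begin{definition}[Probing game]
Let $b\ge0$ be an integer. All vertices of $G$ start unmarked. As long as an unmarked vertex remains, the following step is played:
\begin{enumerate}
\item the adversary names a pair $(u,v)$ of distinct vertices from one context, with $v$ unmarked;
\item the learner chooses a possibly empty set $P$ of vertices from that context, called probes;
\item all vertices of $\Nout(\{u,v\}\cup P)$ become marked.
\end{enumerate}
The learner may use at most $b$ probes in total. Let $\g_b(G)$ be the least $g$ such that the learner can force the game to end within $g$ steps, or $\infty$ if there is no such $g$.
\end{definition}

The pair stands for two nearly optimal actions, which are cheap to play. A probe stands for a poor action that is played only for its feedback. Define
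\[
\Phi_T(G)=\min\Big\{T,\ \min_{b\ge0}\big(\sqrt{\g_b(G)T}+b^{1/3}T^{2/3}\big)\Big\}.
\]

\begin{theorem}[Minimax regret with many contexts]\label{thm:game}
For every $G$, every $T$ and every $r\ge K^2$,
\[
\frac{\Phi_T(G)}{54\log^{1/3}(2n)}\ \le\ \reg_T^\star(G^{[r]})\ \le\ 41\sqrt{\log(2KT)}\,\Phi_T(G).
\]
The upper bound holds for all $r\ge1$.
\end{theorem}

If $G$ has all self-loops, the successive vertices $v$ form an acyclic set, so $\g_0(G)\le\mas(G)$. If moreover $M=1$, then $\g_0(G)\ge\mas(G)-1$: order a largest acyclic set $v_1,v_2,\dots$ without forward edges and name $(v_1,v_2),(v_1,v_3),\dots$. So the term $b=0$ gives the MAS bounds of \cite{DMM20,WHZ24}. The other terms give the mixture of $\sqrt T$ and $T^{2/3}$ rates anticipated in \cite{WHZ24}.

Let $\dd(G)=\min\{b:\g_b(G)<\infty\}$. Finite values of $\g_b(G)$ and $\dd(G)$ are at most $n$ (Lemma~\ref{lem:finite}). This yields a contextual version of the trichotomy in \cite{ACDK15}.

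\begin{corollary}[Long horizons]\label{cor:long}
Let $r\ge K^2$ and $T\ge n^3$. Then $\reg_T^\star(G^{[r]})$ is $\widetilde\Theta(\sqrt{\g_0(G)T})$ if $\dd(G)=0$, is $\widetilde\Theta(\dd(G)^{1/3}T^{2/3})$ if $0<\dd(G)<\infty$, and is $\widetilde\Theta(T)$ if $\dd(G)=\infty$.
\end{corollary}

The next theorem shows that the game cannot be simplified. Graphs are given explicitly by their adjacency matrices, and quasi-polynomial time means time $2^{(\log N)^{O(1)}}$ on inputs of length $N$.

\begin{theorem}[PSPACE-hardness]\label{thm:pspace}
Fix $\eta\in(0,1/2)$ and let $\Gamma(n)=\exp((\log n)^{1/2-\eta})$. The following problems are PSPACE-hard under deterministic quasi-polynomial-time reductions.
\begin{enumerate}
\item[(a)] Given $G$ and $T\le n$, distinguish $\reg_T^\star(G)\ge T/24$ from $\reg_T^\star(G)\le T/\Gamma(n)$. This holds even when every action observes all actions of its own context, and the stated bound holds for all $G^{[r]}$ simultaneously.
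\item[(b)] Given $G$ with $0<\dd(G)<\infty$, approximate $\dd(G)$ within a factor $\Gamma(n)$.
\end{enumerate}
\end{theorem}

Part (b) shows that the hardness persists at long horizons for weakly observable graphs. Conversely, $\Phi_T(G)$ can be computed in polynomial space. With many contexts, estimating the minimax regret up to logarithmic factors is therefore PSPACE-complete under these reductions.

Call a parameter $\Psi(G,T)$ \emph{static} if the problem of deciding $\Psi(G,T)\ge x$ belongs to the polynomial hierarchy. This covers any fixed number of nested maxima and minima, over objects of polynomial size, of a polynomial-time computable function. Examples are the independence, domination and MAS numbers, the quantities $\beta_M$, $\overline\beta_M$ and $\beta_{\mathsf{dom}}$ of \cite{WHZ24}, and the problem complexity $R^*$ of \cite{KC23}. Since $\Gamma(n)$ grows faster than every power of $\log n$, part (a) has the following consequence.

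\begin{corollary}[No static characterization]
No static parameter satisfies $\reg_T^\star(G)=\widetilde\Theta(\Psi(G,T))$ for all graphs with self-loops and all $T$, unless PSPACE is contained in a fixed level of the quasi-polynomial-time hierarchy.
\end{corollary}

Two further separations have polynomial size. The first needs no assumption. It shows that every lower bound argument that discloses the context sequence can lose a power of $T$.

\begin{theorem}[Announced context sequences]\label{thm:announced}
For every $\eta\in(0,1/3)$ there are instances $(G,T)$ with $T\to\infty$ and $n\le T^{O(1/\eta)}$ such that $\reg_T^\star(G)\ge3T/8$, while a learner who is told the context sequence in advance has regret at most $T^{2/3+\eta}$ against every adversary.
\end{theorem}

For the second, a learner is \emph{efficient} if it is a single randomized algorithm that receives $(G,T)$ and runs in total time $\poly(n,T)$.

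\begin{theorem}[Efficient learners]\label{thm:efficient}
Assume that one-way functions exist. For every $\eta\in(0,1/3)$ and every efficient learner there are instances $(G,T)$ with $T\to\infty$ and $n\le T^{O(1/\eta)}$ such that $\reg_T^\star(G)\le T^{2/3+\eta}$, while the worst-case regret of the learner is at least $T/3$.
\end{theorem}

\subsection{Related work}

Cross-learning was introduced by Balseiro et al.\ \cite{BGM19}, and Han, Zhou and Weissman \cite{HZW20} combined it with graph feedback in order to study first-price auctions. For complete cross-learning with i.i.d.\ contexts, the independence number determines the worst-case rate even under adversarial losses \cite{SZ23,HH25}. For adversarial contexts, the closest results are those of \cite{DMM20,WHZ24} described above. The latter paper also treats products of an action graph and a context graph at long horizons. We take from it the idea of playing a separate combinatorial game on each layer, which builds on the layering argument of \cite{LTW20}. Our lower bound uses randomized rounding in the manner of online covering \cite{AAA09}, except that the rounding is done by the adversary.

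General complexity measures for interactive learning, such as the decision-estimation coefficient \cite{FKQR21}, leave gaps between upper and lower bounds. For arbitrary reward classes, learnability can be independent of ZFC \cite{HY23}. Brukhim et al.\ \cite{BPDS25} rule out dimensions of finite character, and prove NP-hardness for a class with exponentially many actions. Cryptographic separations are known for block MDPs \cite{GMR24}. These results use structured model classes over very large or infinite spaces. Here the rewards have no structure, and the whole problem is an explicit graph.

PSPACE-hardness is known for partially observed control \cite{PT87}, for approximating games against nature \cite{CFLS97}, and for the exact values of online graph games \cite{FGJ22}. In our problem the adversary may omit any rounds it likes, so a reduction cannot simply make it follow a protocol. We combine the Shamir--Shen interactive proof \cite{Sha92,She92} with depth-robust graphs \cite{EGS75}, which were used in \cite{MMV13} to tolerate cheating at a fraction of the nodes of a computation. We encode the resulting tests by conflicting local views, as in \cite{FGL96}.

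\section{Sequential hard instance and the regret lower bound}

The lower bound in Theorem~\ref{thm:game} follows from the next lemma. We say that the adversary \emph{lasts} $g$ steps if it has a strategy that forces at least $g$ steps to be played. By backward induction, it lasts $g$ steps against $b$ probes whenever $g\le\g_b(G)$.

\begin{lemma}[From the game to regret]\label{lem:lower}
Let $k\ge1$ be an integer. Suppose that the adversary lasts $\lceil T/k\rceil$ steps against $b$ probes while naming pairs from a fixed list that has at most $r$ pairs per context. Then
\[
\reg_T^\star(G^{[r]})\ge\min\Big\{\frac{T}{24\sqrt k},\ \frac{(b+1)k}{4\log(2n)}\Big\}.
\]
\end{lemma}

Each listed pair receives its own copy of its context, in which the two actions differ by about $k^{-1/2}$ and all others are poor. One step of the game becomes $k$ rounds in that copy. An oblivious adversary cannot react to the actions actually played, but it can compute their expected numbers under a fixed prior. It rounds these expectations to probes and continues the game. If the rounding exceeds the budget, the learner has spent too much on poor actions. Otherwise every named vertex has been observed too rarely to be compared with its partner. The details are in Appendix~\ref{app:lower}.

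\section{An algorithm achieving the regret upper bound}

Fix $b$ with $g=\g_b(G)<\infty$, and a learner strategy $\sigma$ that attains this value. Set
\[
\Lambda=\log(2KT),\qquad k=\big\lfloor\min\{T/g,(T/b)^{2/3}\}\big\rfloor,
\]
where $T/0=\infty$. A vertex observed $N$ times gets the confidence interval of radius $\sqrt{\Lambda/N}$ around its empirical mean. An action is \emph{plausible} if its upper confidence bound is at least every lower confidence bound in its context.

Algorithm~\ref{alg} maintains $k$ separate plays of the probing game on $G$, called layers. Let $\ell(w)$ be the first layer in which $w\in V$ is unmarked, or $k+1$ if there is none. For the purposes of the game, a vertex of $G^{[r]}$ is identified with its original in $G$.

\begin{algorithm}[h]
\caption{Layered probing}\label{alg}
\For{$t=1,\dots,T$}{
compute the set $A$ of plausible actions in the current context\;
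choose $v\in A$ minimizing $\ell(v)$, and put $\ell=\ell(v)$\;
\eIf{$|A|=1$ or $\ell=k+1$}{play $v$\;}{
choose $u\in A\setminus\{v\}$, and let $P$ be the reply of $\sigma$ to $(u,v)$ in layer $\ell$\;
play a uniformly random entry of the list formed by $u$, $v$ and the elements of $P$\;
if the first entry was drawn, record the step $(u,v,P)$ in layer $\ell$; otherwise discard it\;
}}
\end{algorithm}

A step of the game involves $|P|+2$ actions, but its context may never appear again. For this reason the step is recorded only with probability $1/(|P|+2)$. Each vertex is then at least as likely to be observed as to be marked, so the number of marks controls the width of its confidence interval. Layer $\ell$ costs $\widetilde O(g/\sqrt\ell)+b$, and summing over layers gives the upper bound in Theorem~\ref{thm:game}. See Appendix~\ref{app:upper}.

\section{Hardness of the minimax regret}

\subsection{Menu games and their products}

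In our hard graphs, an action observes a context either completely or not at all. It is convenient to describe them at the level of contexts.

\begin{definition}[Menu game]
A menu system $\U$ is a finite set $U$ together with, for each $x\in U$, a set $F(x)\subseteq U$ containing $x$ and a list $S_1(x),\dots,S_{K-2}(x)$ of subsets of $U\setminus\{x\}$, called the menu of $x$. Here $K\ge3$. In each step the adversary names an unmarked $x$, the learner picks any number of sets from its menu, and $F(x)$ and the picked sets become marked. The game ends when all of $U$ is marked.
\end{definition}

The graph $G(\U)$ has contexts $U$ and $K$ actions. The vertex $(x,a)$ points to all vertices whose context lies in $F(x)\cup S_a(x)$, where $S_{K-1}(x)=S_K(x)=\varnothing$. We call these last two actions \emph{plain}. The graph $G^-(\U)$ is obtained by deleting the edges from plain actions to their own context.

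\begin{lemma}[Translation]\label{lem:translate}
\begin{enumerate}
\item[(i)] If the learner can end the menu game within $g$ steps using at most $b$ picks, then $\g_b(G(\U))\le g$ and $\dd(G^-(\U))\le b+g$.
\item[(ii)] If the adversary lasts $g$ steps against $b$ picks, then it lasts $g$ steps against $b$ probes in $G(\U)$ while naming only one pair per context. If also $b\ge g$, then $\dd(G^-(\U))\ge g$.
\end{enumerate}
\end{lemma}

The \emph{product} $\U^L$ has ground set $U^L$. The \emph{fiber} over a prefix is the set of sequences that begin with it. The set $F(x)$ consists of $x$ and all $y\ne x$ such that $y_\ell\in F(x_\ell)$ at the first coordinate $\ell$ where $x$ and $y$ differ. The menu of $x$ lists the sets
\[
\{y:\ y_{<\ell}=x_{<\ell},\ y_\ell\in S_a(x_\ell)\},\qquad \ell\in[L],\ a\in[K-2].
\]

\begin{lemma}[Products]\label{lem:product}
If the learner can end $\U$ within $g$ steps using at most $p$ picks per step, then it can end $\U^L$ within $g^L$ steps using at most $pL$ picks per step. If the adversary lasts $g$ steps in $\U$ against $b$ picks in total, then it lasts $g^L$ steps in $\U^L$ against $b$ picks in total.
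\end{lemma}

\subsection{A game with a constant gap}

The following lemma is the core of the reduction. The budget $q$ in the true case may be far larger than the length of the game, which allows the lemma to be used inside a product.

\begin{lemma}[Constant gap]\label{lem:gap}
Let $m$ be sufficiently large. Given a quantified 3-CNF formula $\psi$ with $m$ variables and at most $m$ clauses, and a prime $q\in[m,2^m]$, one can construct in time $q^{O(\log m)}$ a menu system with menus of length $q$, and an integer $s\le m^{O(\log m)}$, such that:
\begin{enumerate}
\item[(i)] if $\psi$ is true, the adversary lasts $s$ steps against $q-1$ picks;
\item[(ii)] if $\psi$ is false, the learner can end the game within $7s/8$ steps using at most $m^4$ picks per step.
\end{enumerate}
\end{lemma}

The adversary plays the prover in an interactive proof of $\psi$, and it also chooses the verifier's challenges. The learner uses its picks to forbid the few challenges that would turn a false claim into a true one. Since a single context can carry only a few bits, the messages are disclosed through local tests. Since the adversary can skip contexts, the proof is run along all paths of a graph that still has a long path after a quarter of its nodes are deleted. Lemmas~\ref{lem:translate}--\ref{lem:gap} are proved in Appendix~\ref{app:hard}.

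\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
Deciding the truth of $\psi$ is PSPACE-complete. Let $L=\lceil(\log m)^{2/\eta}\rceil$, and find by exhaustive search a prime $q$ with $\log q=\Theta(L\log^3m)$. Let $\U$ and $s$ be given by Lemma~\ref{lem:gap}, and put $G=G(\U^L)$ and $T=s^L$. Then
\[
K=Lq+2,\qquad \log T=O(L\log^2m),\qquad \log n=O(L^2\log^4m).
\]
The construction takes quasi-polynomial time. For large $m$ we have $T\log(2n)\le q\le n$. By the choice of $L$, we also have $\log\Gamma(n)=O((L\log^2m)^{1-2\eta})=o(L)$.

If $\psi$ is true, the adversary lasts $T$ steps in $\U^L$ against $q-1$ picks. Lemma~\ref{lem:translate}, followed by Lemma~\ref{lem:lower} with $k=1$, gives $\reg_T^\star(G^{[r]})\ge T/24$ for all $r\ge1$. Lemma~\ref{lem:translate} also gives $\dd(G^-(\U^L))\ge T$.

If $\psi$ is false, the learner can end $\U^L$ within $(7/8)^LT$ steps using at most $m^4L(7/8)^LT$ picks. The upper bound in Theorem~\ref{thm:game} gives, for large $m$,
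\[
\reg_T^\star(G^{[r]})\le82\sqrt{\log(2KT)}\,(m^4L)^{1/3}(7/8)^{L/3}\,T\le e^{-L/30}T\le T/\Gamma(n).
\]
Also $\dd(G^-(\U^L))\le(m^4L+1)(7/8)^LT<T/\Gamma(n)^2$.
\end{proof}

\subsection{Two polynomial separations}

Theorems~\ref{thm:announced} and~\ref{thm:efficient} use powers of a much simpler system.

\begin{example}\label{ex}
The system $\B$ has elements $(i,j)\in[s]\times[q]$, where $i$ is the stage and $j$ is the label. The set $F(i,j)$ consists of all elements of stage at most $i$. The menu of $(i,j)$ consists of all singletons of later stages, padded with empty sets to length $sq$.
\end{example}

A learner who knows which label will occur in each stage needs fewer than $s$ picks to mark all future contexts. A learner who has to guess among $q\gg s$ labels gains almost nothing from its picks. For Theorem~\ref{thm:efficient}, we modify the graph so that only one label per stage can support a long sequence of contexts, and we hide that label with a pseudorandom generator. Both proofs are in Appendix~\ref{app:sep}.

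\section{Discussions}

\subsection{Scope of the hardness results}

The model of reinforcement learning with feedback graphs in \cite{DMM20} allows adversarial initial states, and with episodes of length one it is our model. The hardness results therefore apply to it as well. They do not apply to complete cross-learning, since they use menus that depend on the context. Nor do they apply to graphs with self-loops when $T\ge n^3$. There $b=0$ is optimal in $\Phi_T$, the parameter $\g_0$ is static, and Algorithm~\ref{alg} is efficient.

\subsection{Other open problems}

\paragraph{Few copies.} The lower bound in Theorem~\ref{thm:game} needs copies of the contexts. Some such condition is necessary, because for $M=r=1$ the independence number replaces the MAS number. We do not characterize the regret for small $r$. Theorem~\ref{thm:pspace} holds for $r=1$, so a general answer there faces the same obstruction.

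\paragraph{The approximation factor.} We do not know whether the factor $\Gamma(n)$ in Theorem~\ref{thm:pspace} can be raised to a power of $n$, or whether the reduction can run in polynomial time.

\appendix

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:finite}
Finite values of $\g_b(G)$ and $\dd(G)$ are at most $n$, and both can be computed in polynomial space.
\end{lemma}
\begin{proof}
Take a strategy that ends the game. In reply to $(u,v)$, the learner can simulate repetitions of this move until $v$ is marked, and make all the resulting probes at once. Every step then marks a new vertex. No vertex needs to be probed twice, so budgets above $n$ do not help. It remains to evaluate game trees with at most $n$ steps.
\end{proof}

We use the following published results.

\begin{lemma}[Depth-robust graphs \cite{EGS75}; explicit form in {\cite[Corollary 4.7]{BCLS22}}]\label{lem:drg}
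For every power of two $N\ge4$, one can construct in polynomial time a directed graph on $[N]$ whose edges go from smaller to larger nodes, whose in-degrees are $O(\log N)$, and in which deleting any $N/4$ nodes leaves a path with $N/2$ edges.
\end{lemma}

\begin{lemma}[PCPs of proximity \cite{BGH06,DR06}]\label{lem:pcpp}
There is a nonadaptive verifier with the following properties. Given a circuit $C$ of size $S$ and $\varepsilon\in(0,1)$, it runs in time $\poly(S/\varepsilon)$, uses $O(\varepsilon^{-1}\log S)$ random bits, and reads $O(1/\varepsilon)$ bits from an input $X$ and a proof of length $\poly(S)$. If $C(X)=1$, some proof is accepted with probability one. If some proof is accepted with probability at least $1/2$, then $X$ is within relative Hamming distance $\varepsilon$ of an input accepted by $C$.
\end{lemma}

\begin{lemma}[PCP theorem \cite{ALM98}]\label{lem:pcp}
Every language in NP has a nonadaptive polynomial-time verifier that reads $O(1)$ bits of a proof of polynomial length. From a witness one can compute in polynomial time a proof that is always accepted. For an input outside the language, every proof is accepted with probability at most $1/2$.
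\end{lemma}

We also use binary codes of linear length and constant relative distance $\delta>0$ that can be encoded and inverted in polynomial time \cite{Jus72}. Finally, one-way functions yield a pseudorandom generator from $\lambda$ bits to $2\lambda$ bits \cite{HILL99}.

\section{Deferred Proofs for the Lower Bound}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:lower}}

Let $\varepsilon=1/(6\sqrt k)$ and $\lambda=\log(2n)/k$. Assign to each listed pair $(u,v)$ its own copy of its context. In that copy, $u$ has mean $1/2$, and $v$ has mean $1/2\pm\varepsilon$ with an independent uniform sign. All remaining means are zero, and rewards are independent Bernoulli variables.

Fix a learner with worst-case regret $R$. We assume that $R<(b+1)/(4\lambda)$ and prove that $R\ge\varepsilon T/4$.

\paragraph{The context sequence.} We build the sequence in $\lceil T/k\rceil$ phases of $k$ rounds each, truncating the last. In phase $i$, let $(u_i,v_i)$ be the next move of the adversary's strategy, and present the copy assigned to it. For each $w\notin\{u_i,v_i\}$ in that context, let $x_i(w)$ be the expected number of plays of $w$ during the phase. This expectation is over the prior, the rewards and the learner, with the sequence built so far held fixed. Set $x_i(w)=0$ for all other $w$. Form the reply $P_i$ by including each $w$ independently with probability $1-e^{-\lambda x_i(w)}$. Abort if the total number of probes exceeds $b$.

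Every play counted by $x_i$ has regret at least $1/2$. Hence $\sum_{i,w}x_i(w)\le2R$ for every outcome of the construction. The expected number of probes is at most $2\lambda R$, so the probability of aborting is at most $2\lambda R/(b+1)<1/2$.

For $z\in V$, let $y_i(z)=\sum_{j\le i}\sum_{w\to z}x_j(w)$. The process
\[
e^{\lambda y_i(z)}\,\mathbf 1\{z\notin\Nout(P_1\cup\dots\cup P_i)\}
\]
is a nonnegative martingale that starts at $1$. It reaches $e^{\lambda k}=2n$ with probability at most $1/(2n)$. By a union bound, there is an outcome that does not abort and in which every vertex $z$ that is unmarked after phase $i$ has $y_i(z)<k$, for all $i$. Fix the resulting deterministic context sequence.

\paragraph{Its regret.} Consider a round of phase $i$. The vertex $v_i$ was unmarked when the phase began, so no $u_j$ or $v_j$ with $j<i$ points to it. Its expected number of observations before the phase is therefore $y_{i-1}(v_i)<k$. Thus its number $N$ of observations before the current round satisfies $\E N\le2k$.

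Let $\mathbb P_\pm$ be the joint law of the other signs, the history and the current action, given the sign of the current copy. The KL divergence between Bernoulli distributions with means $1/2\pm\varepsilon$ is at most $9\varepsilon^2$ in either direction. By the chain rule,
\[
\KL(\mathbb P_+\|\mathbb P_-)+\KL(\mathbb P_-\|\mathbb P_+)\le9\varepsilon^2(\E_+N+\E_-N)\le36\varepsilon^2k=1.
\]
Pinsker's inequality, applied to the smaller divergence, bounds the total variation distance by $1/2$. The action $v_i$ is the unique optimum under one sign and is suboptimal under the other. So the learner plays a suboptimal action with probability at least $1/4$, at a cost of at least $\varepsilon$. Summing over rounds gives $R\ge\varepsilon T/4$. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:game}}

Write $\Phi=\Phi_T(G)$ and $h=\log^{1/3}(2n)$. Let $b$ be the largest integer with $b^{1/3}T^{2/3}\le\Phi/2$. Then $b+1>\Phi^3/(8T^2)$, and the definition of $\Phi$ gives $\g_b(G)\ge\Phi^2/(4T)$.

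Take $k=\lceil4h^2T^2/\Phi^2\rceil$, which is at most $5h^2T^2/\Phi^2$ because $\Phi\le T$. Then $\g_b(G)\ge\lceil T/k\rceil$. Since $r\ge K^2$, Lemma~\ref{lem:lower} applies with the list of all pairs. Its two terms are at least $\Phi/(54h)$ and $\Phi/(8h)$. \qed

\section{Deferred Proof for the Upper Bound}\label{app:upper}

Before round $t$, let $N_t(w)$ be the number of observations of $w\in V$, and let $H_t(w)$ be the number of layers in which $w$ is marked. All copies of $w$ are observed together.

Let $X,Y\in\{0,1\}$ be the increments of $N_t(w)$ and $H_t(w)$ in round $t$. If $Y=1$ is possible, then some entry of the list points to $w$, and that entry is as likely to be drawn as the first. Hence $\E_tY\le\E_tX$, where $\E_t$ conditions on the past. By the inequality of arithmetic and geometric means,
\[
\E_t\big[(3/2)^{Y/2}2^{-X/2}\big]\le\tfrac12\E_t\big[(1+Y/2)+(1-X/2)\big]\le1.
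\]
So $(3/2)^{H_t(w)/2}2^{-N_t(w)/2}$ is a supermartingale. By Markov's inequality,
\begin{equation}\label{eq:marks}
H_t(w)\le2N_t(w)+5\Lambda
\end{equation}
except with probability $e^{-\Lambda}$. By Hoeffding's inequality and a union bound over sample sizes, a given confidence interval fails with probability at most $2Te^{-2\Lambda}$.

Call round $t$ \emph{good} if all $K$ actions of its context have valid intervals and satisfy \eqref{eq:marks}. The context is fixed in advance, so the round is good except with probability $K(e^{-\Lambda}+2Te^{-2\Lambda})\le1/T$.

In a good round an optimal action is plausible, and every plausible action $w$ has $H_t(w)\ge\ell-1$. If $\ell\ge12\Lambda$, then \eqref{eq:marks} gives $N_t(w)\ge\ell/4$. The gap of a plausible action is at most twice its radius plus twice the radius of an optimal action, so it is at most $\varepsilon_\ell:=8\sqrt{\Lambda/\ell}$. This bound is trivial if $\ell<12\Lambda$.

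A good round with $|A|=1$ has no regret, and one with $\ell=k+1$ has regret at most $\varepsilon_{k+1}$. Any other good round has conditional expected regret at most
\[
\frac{2\varepsilon_\ell+|P|}{|P|+2}=\E_t\big[\mathbf 1\{\text{the step is recorded}\}\,(2\varepsilon_\ell+|P|)\big].
\]
The recorded steps of a layer form a legal play against $\sigma$. There are at most $g$ of them, with at most $b$ probes in total. By the choice of $k$, the regret is at most
\begin{align*}
1+T\varepsilon_{k+1}+\sum_{\ell=1}^k(2g\varepsilon_\ell+b)
&\le1+8T\sqrt{\Lambda/(k+1)}+32g\sqrt{\Lambda k}+bk\\
&\le41\sqrt\Lambda\,\big(\sqrt{gT}+b^{1/3}T^{2/3}\big).
\end{align*}
Minimizing over $b$ and using the trivial bound $T$ completes the proof of Theorem~\ref{thm:game}. \qed

\section{Deferred Proofs for PSPACE-Hardness}\label{app:hard}

\subsection{Proof of Lemma~\ref{lem:translate}}

(i) The learner treats a pair from context $x$ as the move $x$, and probes the actions that correspond to its picks. In $G^-(\U)$ it also probes one non-plain action in each step, so that $x$ is marked. Every context marked in the menu game is then fully marked in the graph, so the simulated moves are legal.

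(ii) The adversary names the two plain actions of $x$ and treats probes as picks. The marks in the two games agree. In $G^-(\U)$ it repeats this pair until the learner probes a non-plain action, which is legal because $x$ remains unmarked until then. Each of its $g$ moves costs the learner a probe, so with fewer than $g$ probes the game never ends. \qed

\subsection{Proof of Lemma~\ref{lem:product}}

The learner keeps one play of $\U$ for each prefix of length less than $L$. Suppose that $x$ is named. For each $\ell$ such that the prefix $x_{\le\ell}$ has not occurred before, it enters the move $x_\ell$ in the play attached to $x_{<\ell}$, and picks the level-$\ell$ sets corresponding to its reply. This move is legal: if $x_\ell$ had been marked in that play by a different element or by a pick, then $x$ would be marked in $\U^L$. Every prefix thus has at most $g$ extensions by one coordinate among the named elements. No element is named twice, so there are at most $g^L$ steps.

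For the adversary, use induction on $L$. It chooses $x_1$ by its strategy for $\U$, and plays $g^{L-1}$ steps in the fiber over $x_1$, which is a copy of $\U^{L-1}$. Level-one picks do not meet this fiber, because $x_1\notin S_a(x_1)$. The adversary then regards these picks as the reply to $x_1$. Outside the fiber, exactly the fibers over $F(x_1)\setminus\{x_1\}$ and over the picked sets have become marked. The fiber over its next move in $\U$ is therefore entirely unmarked, and it can repeat this $g$ times. \qed

\subsection{Proof of Lemma~\ref{lem:gap}}

\paragraph{Polynomials.} We recall the arithmetization of \cite{She92} over $\F=\F_q$. Let $f_0(z_1,\dots,z_m)$ be the product of the cubic polynomials that represent the clauses of $\psi$. For a polynomial $f$ and a variable $z_i$, let $f^0$ and $f^1$ be the restrictions to $z_i=0$ and $z_i=1$. Linearization, universal quantification and existential quantification in $z_i$ map $f$ to
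\[
(1-z_i)f^0+z_if^1,\qquad f^0f^1,\qquad 1-(1-f^0)(1-f^1).
\]
For each quantifier of $\psi$, from the innermost outwards, linearize all $m$ variables and then apply that quantifier. This gives polynomials $f_0,\dots,f_D$ with $D=m(m+1)$. Linearization preserves Boolean values and does not increase the degree, and quantifiers are applied only to multilinear polynomials. So all total degrees are at most $3m$, and $f_D$ is the constant truth value of $\psi$. For $j\ge1$,
\begin{equation}\label{eq:rec}
f_j(z)=\theta_j\big(z,f_{j-1}(z^0),f_{j-1}(z^1)\big),
\end{equation}
where $\theta_j$ is one of the three displayed expressions, and $z^0,z^1$ are obtained by setting the relevant coordinate of $z$ to $0$ and $1$. A \emph{claim of level $j$} is an assertion $f_j(z)=y$.

\paragraph{A proof on a graph.} Take the graph of Lemma~\ref{lem:drg} with $2D\le N<4D$, and let $\Delta=O(\log m)$ bound its in-degrees. Each node $v$ has a \emph{challenge} $\rho_v\in\F$ and a \emph{message} $w_v$. For each $j<D$, the message contains a polynomial curve $\gamma_{v,j}:\F\to\F^m$ of degree less than $2\Delta$ and a univariate polynomial $h_{v,j}$ of degree at most $6m\Delta$.

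The \emph{input claims} of $v$ are $f_D(0)=1$ and
\[
f_j(\gamma_{u,j}(\rho_u))=h_{u,j}(\rho_u)\qquad\text{for every parent $u$ of $v$ and every $j<D$.}
\]
Number the input claims of each level by $i=0,1,\dots$, so that $i<\Delta$. The node $v$ \emph{passes} if its input claims of level zero are true and, for each $j\ge1$, its $i$-th input claim $f_j(z)=y$ satisfies
\[
\gamma_{v,j-1}(2i)=z^0,\qquad \gamma_{v,j-1}(2i+1)=z^1,\qquad
y=\theta_j\big(z,h_{v,j-1}(2i),h_{v,j-1}(2i+1)\big).
\]
This can be checked in time $\poly(m)$.

Let $\mathrm{Bad}(w_v)$ be the set of all roots of those polynomials $h_{v,j}-f_j\circ\gamma_{v,j}$ that are nonzero. It has at most $6m\Delta D\le m^4$ elements. Two properties follow from \eqref{eq:rec}.
\begin{enumerate}
\item[(P1)] If all input claims of $v$ are true, then $v$ passes with interpolating curves and $h_{v,j}=f_j\circ\gamma_{v,j}$. With this message, the claims sent to its children are true for every $\rho_v$.
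\item[(P2)] If $v$ passes and has a false input claim of level $j$, then $j\ge1$ and $h_{v,j-1}\ne f_{j-1}\circ\gamma_{v,j-1}$. Unless $\rho_v\in\mathrm{Bad}(w_v)$, every child of $v$ then has a false input claim of level $j-1$.
\end{enumerate}

\paragraph{Local tests.} Encode messages by a binary code of relative distance $\delta$ and length $\nu=\poly(m)$, with $\nu>3/\delta$. For each node $v$ introduce the variable $\rho_v$, a block $X_v$ of $\nu$ bit variables, and a block $\Pi_v$ of $\poly(m)$ bit variables for a proof.

For each value $\rho$ of the challenges of the parents of $v$, let $C_{v,\rho}$ be the following circuit. It reads $X_v$ and the blocks $X_u$ of the parents, and accepts if they encode messages with which $v$ passes. Apply Lemma~\ref{lem:pcpp} with $\varepsilon=\delta/(3\Delta+3)$ and proof $\Pi_v$. By padding, all these verifiers have the same even number $Q=m^{O(\log m)}$ of random strings, which we call \emph{tests}. We obtain:
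\begin{enumerate}
\item[(P3)] If an assignment satisfies at least $Q/2$ tests of $C_{v,\rho}$, then $X_v$ and the blocks of the parents are each within distance $\delta\nu/3$ of encodings of messages with which $v$ passes.
\end{enumerate}

\paragraph{The menu system.} The elements are the triples $(v,i,\alpha)$ with $v\in[N]$ and $i\in[Q]$, where $\alpha$ is a partial assignment of the following form. It assigns values $\rho$ to the challenges of the parents of $v$, it assigns values to the bits read by test $i$ of $C_{v,\rho}$, and it satisfies that test.

The set $F(v,i,\alpha)$ consists of all $(v',i',\alpha')$ such that $(v',i')\le(v,i)$ lexicographically or $\alpha'$ contradicts $\alpha$. The menu of $(v,i,\alpha)$ lists the $q$ sets
\[
S_{v,\xi}=\{\text{elements that assign }\rho_v=\xi\},\qquad\xi\in\F.
\]
These sets contain only elements of children of $v$. There are at most $NQq^\Delta2^{O(\Delta)}=q^{O(\log m)}$ elements, and the system can be built in the stated time. Let $s=NQ$.

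\paragraph{If $\psi$ is true.} The adversary visits the nodes in order and builds a single assignment. At $v$, all input claims are true by induction. It takes the message from (P1), its encoding, and a proof that satisfies every test. It names the $Q$ corresponding elements in order. Only then does it choose $\rho_v$, as a value $\xi$ for which $S_{v,\xi}$ has not been picked. Such a value exists because there are fewer than $q$ picks, and $S_{v,\xi}$ is on no later menu. The named elements are increasing and mutually consistent, and they avoid every picked set. Hence all $s$ moves are legal.

\paragraph{If $\psi$ is false.} In any play, the named elements have strictly increasing pairs $(v,i)$ and consistent assignments. Their union is a partial assignment that grows over time. Say that $v$ becomes \emph{heavy} when $Q/2$ of its elements have been named.

At that moment, by (P3), every completion of the partial assignment puts $X_v$ within distance $\delta\nu/3$ of the encoding of some message. This message is the same for all completions. Indeed, two completions that differ in one bit give codewords at distance at most $2\delta\nu/3+1<\delta\nu$, and any two completions of the bit variables are joined by single flips. Call the message $w_v$. In the same step, the learner picks $S_{v,\xi}$ for all $\xi\in\mathrm{Bad}(w_v)$. It makes no other picks.

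Fix a completion of the partial assignment at the end of the game. It also completes every earlier partial assignment. By (P3) and unique decoding, every heavy node passes with the decoded messages, and the decoded message of a heavy node $u$ is $w_u$.

Suppose that $u\to v$ and both are heavy. The elements of $v$ were named after $u$ became heavy, they assign $\rho_u$, and they were unmarked when named. Hence $\rho_u\notin\mathrm{Bad}(w_u)$.

Now suppose that $v_0\to\dots\to v_D$ is a path of heavy nodes. The input claim $f_D(0)=1$ of $v_0$ is false. By (P2) and induction, $v_i$ has a false input claim of level $D-i$. For $i=D$ this contradicts the fact that $v_D$ passes. So there is no such path, and by Lemma~\ref{lem:drg} more than $N/4$ nodes are not heavy. The number of steps is at most $NQ-(N/4)(Q/2)=7s/8$. \qed

\section{Deferred Proofs for the Separations}\label{app:sep}

Let $L=\lceil3/\eta\rceil$, $T=s^L$ and $q=4T$, and let $\B$ be the system of Example~\ref{ex}. An element of $\B^L$ is a sequence $x=((i_1,j_1),\dots,(i_L,j_L))$. Its \emph{position} is $(i_1,\dots,i_L)$, so there are $T$ positions. If $x$ and $y$ have the same position, then $y\in F(x)$. We say that an action \emph{reveals} a context if it observes all vertices of that context.

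\subsection{Proof of Theorem~\ref{thm:announced}}

Take $G=G(\B^L)$, which has $T^{O(L)}$ vertices.

\paragraph{Unknown sequence.} In each context independently, give reward $1$ to one of the two plain actions, chosen uniformly once and for all. All other rewards are zero. For each prefix $\omega$ of length less than $L$ and each stage $i$, draw an independent uniform label $J(\omega,i)\in[q]$. Present the $T$ elements that satisfy $j_\ell=J(x_{<\ell},i_\ell)$ for all $\ell$, in lexicographic order of position.

No later context lies in the set $F$ of an earlier one. A nonempty menu set of the current context $x$ is the fiber over some $(x_{<\ell},(i,j))$ with $i>i_\ell$. It contains a later context only if $j=J(x_{<\ell},i)$. This label has not yet been used, so it is uniform given the history. Hence, with probability at least $1-T/q=3/4$, no context is revealed before its own round. Given that the current context has not been revealed, its rewarding action is uniform, and the expected regret of the round is at least $1/2$. The total is at least $3T/8$.

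\paragraph{Announced sequence.} We prove the following claim by induction on $\ell$. For any integer $k\ge1$ and any sequence of contexts in $\B^\ell$, one can set aside at most $(3s^2\ell+1)k$ rounds, and prescribe one menu set in some of them, so that the context of every other round has already been revealed $k$ times through the sets $F$ and the prescribed sets.

For $\ell=0$ there is one context, and we set aside the first $k$ rounds. For $\ell\ge1$, the words stage and label refer to the first coordinate. Let $j_i$ be the first label to occur $k$ times in stage $i$, or any label if none does.

Set aside the first $2k$ rounds of each stage. Consider a later round of stage $i$ with label $j\ne j_i$. If $j$ has occurred $k$ times before, then so has $j_i$. If not, more than $k$ earlier rounds of this stage had other labels. In both cases the context has been revealed $k$ times.

Call the rounds with first coordinate of the form $(i,j_i)$ \emph{main}. Set aside all main rounds until some stage $i^*$ has had $sk$ of them, or all of them if this never happens. These are at most $s^2k$ rounds. In those $sk$ rounds of stage $i^*$, prescribe the fiber over each $(i,j_i)$ with $i>i^*$ exactly $k$ times. The same rounds reveal all stages below $i^*$. Only the subsequent rounds in the fiber over $(i^*,j_{i^*})$ remain, and we apply the induction hypothesis to them. Since $2sk+s^2k\le3s^2k$, the claim follows.

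The learner follows the prescriptions. In a round that is not set aside, it plays the action with the best average over the first $k$ times the context was revealed. By the sub-Gaussian maximal inequality, such a round has expected regret at most $\sqrt{2\log(2K)/k}$. With $k=\lceil T^{2/3}\rceil$, the total regret is $O((s^2L+\sqrt{\log K})T^{2/3})$. This is at most $T^{2/3+\eta}$ for large $s$. \qed

\subsection{Proof of Theorem~\ref{thm:efficient}}

\paragraph{The random graph.} Take a pseudorandom generator from $\lambda$ bits to $2\lambda$ bits, and the verifier of Lemma~\ref{lem:pcp} for membership in its range. Let $s\ge\lambda$ be the proof length, padded if necessary, so that $s$ and $T$ are polynomial in $\lambda$.

Draw $J$ as above, and call the prefixes $(\omega,(i,J(\omega,i)))$ \emph{planted}. To every nonempty prefix $\omega$ attach an independent string $y_\omega$. It is an output of the generator if $\omega$ is planted, and is uniform otherwise. Also attach $s$ variables for a proof that $y_\omega$ lies in the range, and one random test for each of the $T$ positions. A test consists of $\lceil\log_2T\rceil$ independent runs of the verifier. This way of sampling tests follows \cite{Zuc96}.

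If $y_\omega$ is outside the range, the probability that some proof satisfies $3s$ of its tests is at most $2^s\binom T{3s}T^{-3s}\le2^{-s}$. A uniform string lies in the range with probability at most $2^{-\lambda}$. There are $\poly(\lambda)$ prefixes. So with probability $1-o(1)$ the construction is \emph{sound}, meaning that no proof at an unplanted prefix satisfies $3s$ tests.

Define a menu system $\U$ with elements $(x,\alpha)$, where $x\in\B^L$. For each of the $L$ nonempty prefixes of $x$, consider its test indexed by the position of $x$. The partial assignment $\alpha$ assigns the bits read by these $L$ tests and satisfies all of them. The set $F(x,\alpha)$ consists of all $(x',\alpha')$ such that $x'\in F(x)$ or $\alpha'$ contradicts $\alpha$. The menu sets are the preimages of those of $x$. The graph $G=G(\U)$ has $T^{O(L)}$ vertices and can be built in time $\poly(\lambda)$.

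\paragraph{Sound graphs have small minimax regret.} Let $(x,\alpha)$ be the adversary's first move. For every $\ell$ and every $i>i_\ell$, the learner picks the fiber over the planted prefix $(x_{<\ell},(i,J(x_{<\ell},i)))$. These are at most $sL$ picks, and it makes no others.

Every later move lies in the fiber over an unplanted prefix $(x_{<\ell},(i,j))$ with $i>i_\ell$. For each $(\ell,i)$, only one label $j$ can occur, because its first occurrence marks the others. Moves within one fiber have distinct positions and consistent assignments, so by soundness there are fewer than $3s$ of them. Thus $\g_{sL}(G)\le1+3s^2L$. Theorem~\ref{thm:game} gives $\reg_T^\star(G)\le T^{2/3+\eta}$ for large $\lambda$.

\paragraph{Efficient learners have large regret.} Use the random rewards and the sequence determined by $J$ from the proof of Theorem~\ref{thm:announced}. Every nonempty prefix of an element of this sequence is planted. Complete each element by the assignment read from the honest proofs. This experiment runs in time $\poly(\lambda)$ and needs only the seeds of the planted strings.

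Now replace every unplanted string by an independent output of the generator. By pseudorandomness and a hybrid argument, the expected regret of an efficient learner changes by $o(T)$.

In the modified experiment, all prefixes have seeds, and the seeds and tests are independent of $J$. Condition on them, which fixes $G$. The honest proofs give each $x\in\B^L$ an assignment $\alpha(x)$, and these assignments are mutually consistent. The elements $(x,\alpha(x))$ therefore form a copy of $\B^L$, in which $J$ is still uniform. The rewards of all other contexts are independent of this copy. The argument for an unknown sequence shows that the expected regret is at least $3T/8$.

The expected regret in the original experiment is thus at least $3T/8-o(T)$. Unsound graphs contribute $o(T)$. Hence, for all large $\lambda$, the learner has regret at least $T/3$ for some sound graph, some context sequence and some rewards. \qed

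\end{document}
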